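# The Least Exact Penalty Function for Smooth Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a Pareto problem with $N$ objectives over a closed set $C\subset R^n$ is equivalent to its penalization, simultaneously for all objectives with Lipschitz values and gradients and all penalty parameters above their Lipschitz constant. No error bound or constraint qualification is assumed. The global minimizers coincide if and only if the penalty function majorizes an explicit function $w_N$. The reverse property, that all local minimizers of the penalized problem are feasible, holds if and only if the penalty function is a viscosity supersolution of $\max\{|\nabla u|,-\lambda_N(\nabla^2u)\}=1$ outside $C$. There is a least such function $u_N$. The functions $w_N$ and $u_N$ are equal for $N=1$ and comparable for $N>n$. For every $2\le N\le n$ there are compact semialgebraic sets for which they vanish to different orders, and the order of $u_N$ can be irrational. For the $\ell_1$ penalty near a feasible point with $m$ active $C^2$ constraints, the condition for global equivalence with $N+m-1$ objectives implies the reverse property with $N$ objectives, up to a constant factor in the parameter. This number of objectives is optimal.

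**Key words:** exact penalty, reverse property, multiobjective optimization, error bounds, viscosity solutions

**MSC2020 subject classification:** 90C30, 90C29, 49J52, 35D40

## 1 Introduction

Let $C$ be a nonempty closed subset of $R^n$, let $f:R^n\to R^N$ and put $e=(1,\dots,1)$. Exact penalization, which originates with Eremin [14] and Zangwill [23], exchanges the problem

$$(P)\qquad \text{“min”}\ f(x)\quad\text{s.t. }x\in C$$

for the problem

$$(P_\rho)\qquad \text{“min”}\ f(x)+\rho\psi(x)e .$$

Here “min” refers to the Pareto order, and $\psi$ is a *merit function*: a lower semicontinuous function $R^n\to[0,\infty]$ whose zero set is $C$. An abstract constraint $x\in S$, with $S\supset C$ closed, is included by setting $\psi=\infty$ outside $S$.

Clarke [6, Proposition 2.4.3] proved that, for a scalar Lipschitz objective and the distance function $\psi=d_C$, the two problems have the same global solutions once $\rho$ exceeds the Lipschitz constant. Ye [22] extended this principle to vector objectives and to merit functions satisfying an error bound $d_C\le\kappa\psi$. She emphasized the *reverse property*: a minimizer of $(P_\rho)$, even a local one, should solve $(P)$. Sufficient conditions of Mangasarian–Fromovitz type for this property appear in [11, 17, 22]. For one fixed scalar objective, exactness at a solution is characterized by calmness and related conditions [4, 13, 16].

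If all Lipschitz objectives are allowed, the error bound is necessary, as $f=-d_C$ shows. For smooth objectives it is not. The function $|x_1x_2|$ has no error bound at the origin, yet it is an exact penalty in both directions for every smooth scalar objective. It loses this property for two objectives. This raises three questions about smooth problems. Which merit functions make $(P)$ and $(P_\rho)$ equivalent? What replaces $d_C$ as the least one? Does the reverse property require a larger penalty than the equivalence of global solutions does? We answer all three.

We call $f$ *smooth of rank $L>0$* if each $f_i$ is differentiable and both $f_i$ and $\nabla f_i$ are Lipschitz of rank $L$. On a given bounded set, every $C^2$ mapping on $R^n$ agrees with such a mapping.

**Definition 1.1** *A merit function $\psi$ is globally $N$-exact if, for every $f:R^n\to R^N$ smooth of rank $L$ and every $\rho>L$, problems $(P)$ and $(P_\rho)$ have the same Pareto minimizers and the same weak Pareto minimizers. It is completely $N$-exact on an open set $U$ if, for all such $f$ and $\rho$, every local weak Pareto minimizer of $(P_\rho)$ in $U$ belongs to $C$. We omit $U$ when $U=R^n$.*

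A feasible local minimizer of $(P_\rho)$ is a local minimizer of $(P)$ of the same kind. So complete exactness is the reverse property for local minimizers.

Let $H(d)=|d|^2/2$ for $|d|\le1$ and $H(d)=|d|-1/2$ otherwise. Define

$$w_N(x):=\sup_{z_1,\dots,z_N\in\bar B(x,1)}\ \min_{c\in C}\ \max_{1\le i\le N}\,[H(c-z_i)-H(x-z_i)].\tag{1}$$

Let $\lambda_1(A)\le\dots\le\lambda_n(A)$ be the eigenvalues of a symmetric matrix $A$, and put $\lambda_N(A)=+\infty$ for $N>n$. With $\Gamma_N(p,A):=\max\{|p|,-\lambda_N(A)\}$, consider the equation

$$\Gamma_N(\nabla u,\nabla^2u)=1.\tag{2}$$

**Theorem 1.1 (Exact penalty principle for smooth objectives)** *Let $C\subset R^n$ be nonempty and closed, and let $N\ge1$.*

*(i) A merit function $\psi$ is globally $N$-exact if and only if $\psi\ge w_N$.*

*(ii) A merit function is completely $N$-exact if and only if it is a viscosity supersolution of (2) in $R^n\setminus C$. It is then also globally $N$-exact.*

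*(iii) There is a least completely $N$-exact merit function $u_N$. It is Lipschitz of rank $1$ and satisfies $w_N\le u_N\le d_C$. It is the only finite continuous merit function that is a viscosity solution of (2) in $R^n\setminus C$.*

**Theorem 1.2 (Cost of the reverse property)**

*(i) For every nonempty closed $C$ we have $u_1=w_1$, and $u_N=d_C\le n\,w_N$ for $N>n$.*

*(ii) Let $2\le N\le n$ and $1<a<\gamma<2$, with $a$ rational. There are a compact semialgebraic set $C\subset R^n$ and a semialgebraic curve $x_s\notin C$ such that, as $s\downarrow0$,*

$$d_C(x_s)\asymp s^a,\qquad u_N(x_s)=s^{\gamma+o(1)},\qquad w_N(x_s)=O(s^2).$$

Thus $u_N$ is comparable to $w_N$ for all closed sets exactly when $N=1$ or $N>n$. In case (ii), $w_N$ is globally exact, but no merit function bounded by a multiple of $w_N$ is completely exact. The gap is as large as possible on the scale of powers: one always has $u_N\le(2w_N)^{1/2}$ where $d_C\le1$, and taking $\gamma$ near $1$ shows that the exponent $1/2$ cannot be raised. For irrational $\gamma$, the function $u_N$ is not comparable to any semialgebraic function.

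Now let $C=\{x:g(x)\le0,\ h(x)=0\}$, with finitely many $C^2$ constraints on $R^n$, and let $\psi=\|g_+\|_1+\|h\|_1$. At a point $\bar x\in C$ consider two properties.

- $(G_N)$: for some $\kappa>0$, $w_N\le\kappa\psi$ near $\bar x$.
- $(R_N)$: for some $\kappa>0$, $\kappa\psi$ is completely $N$-exact on a neighborhood of $\bar x$.

Suppose that $C$ has a compact neighborhood $S$. By Theorem 1.1(i), $(G_N)$ holds at all points of $C$ exactly when a multiple of $\psi$, with the abstract constraint $x\in S$, is globally $N$-exact.

**Theorem 1.3 (Reverse property of the $\ell_1$ penalty)** *Suppose that $m\ge1$ of the $C^2$ constraints, equations included, are active at $\bar x$.*

*(i) $(G_{N+m-1})\Rightarrow(R_N)\Rightarrow(G_N)$. In particular, $(G_N)$ and $(R_N)$ are equivalent when $m=1$.*

*(ii) Whenever $N+m\ge3$, there is a system of $m$ polynomial equations for which $(G_{N+m-2})$ holds and $(R_N)$ fails.*

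*(iii) If all constraints are equations and $N>n/2$, then $(G_N)$ and $(R_N)$ are both equivalent to an error bound $d_C\le\kappa\psi$ near $\bar x$. This equivalence can fail for every $N\le n/2$.*

These results concern finite dimensions, the Pareto order, and thresholds that are uniform over objectives of a given rank, as in Clarke's principle. The conditions need not be necessary for one particular objective.

Several earlier ideas enter the proofs.

- The use of negative curvature in a penalty goes back at least to Raghavachari [19]. The function $w_1$ is a Lipschitz variant of the proximal hull of an indicator function [20, Example 1.44]. Carlsson [5] proved that proximal hulls preserve global minimizers and create no local ones in suitable scalar least squares problems. His theorem is the closest predecessor of the identity $u_1=w_1$.
- Equations involving one eigenvalue of the Hessian are studied in [3, 15, 18]. We use Perron's method and the comparison technique of [8].
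- The barrier in Section 5 is a Bellman function of the kind used for reverse Hölder inequalities [12, 21], and $\gamma$ is the sharp integrability exponent of [9].
- The eigenvalue count in Section 6 follows the idea of Arutyunov's index estimates for multipliers [2]. Agrachev and Lee [1] used large indices to obtain Lipschitz value functions. Under an error bound, the absence of nearby infeasible stationary points is familiar from weakly convex optimization [10].

We write $|\cdot|$ for the Euclidean norm, and $B(x,r)$, $\bar B(x,r)$ for open and closed balls. The symbol $\asymp$ means that the ratio of two quantities lies between positive constants. “Weak minimizer” means weak Pareto minimizer.

## 2 Preliminaries

### 2.1 Preliminary results for second order analysis

A $C^2$ function $\varphi$ *touches $u$ from below* at $x$ if $u(x)$ is finite and $u-\varphi$ has a local minimum at $x$. It *touches from above* if $u-\varphi$ has a local maximum there. We abbreviate $\Gamma_N(\nabla\varphi(x),\nabla^2\varphi(x))$ by $\Gamma_N[\varphi](x)$.

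**Definition 2.1** *A lower semicontinuous $u$ is a supersolution of (2) in an open set if $\Gamma_N[\varphi](x)\ge1$ whenever $\varphi$ touches $u$ from below at a point $x$ of that set. A continuous $u$ is a subsolution if $\Gamma_N[\varphi](x)\le1$ whenever $\varphi$ touches it from above. A solution is both.*

We use the following elementary facts.

- A contact can be made strict by changing $\varphi$ by $\pm|\cdot-x|^4$.
- If a lower semicontinuous function has a unique minimizer on a closed ball, then minimizers of uniformly convergent approximations tend to it.
- The minimum of two supersolutions is a supersolution.
- The function $d_C$ is a supersolution outside $C$, since it decreases at unit rate toward a nearest point.
- By the Courant–Fischer formula, $\lambda_N(A)\ge-\alpha$ if and only if $\langle Ad,d\rangle\ge-\alpha|d|^2$ on some subspace of codimension at most $N-1$.

**Lemma 2.1 (Comparison)** *Let $G$ be bounded and open, and let $v,u$ be continuous on its closure. If $v$ is a subsolution and $u$ a supersolution in $G$, and $v\le u$ on $\partial G$, then $v\le u$ in $G$.*

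**Proof.** Otherwise, for some $\theta\in(0,1)$, the maximum of $\theta v-u$ over the closure of $G$ exceeds its maximum over $\partial G$. In this situation [8, Lemma 3.1 and Theorem 3.2] give a vector $p$ and symmetric matrices $A\le A'$ with the following properties. The pair $(p,A)$ is a limit of first and second derivatives of functions touching $\theta v$ from above at points of $G$. The pair $(p,A')$ is such a limit for functions touching $u$ from below. Since $\Gamma_N$ is continuous, positively homogeneous and nonincreasing in the matrix,

$$1\le\Gamma_N(p,A')\le\Gamma_N(p,A)\le\theta,$$

a contradiction. ■

**Lemma 2.2** *(i) If $\Pi$ is an orthogonal projection of rank at most $N-1$, there are $v_1,\dots,v_N$ with $|v_i|\le n$ and $\max_i\langle v_i,d\rangle\ge|\Pi d|$ for all $d$.*

*(ii) If $\alpha\ge0$ and $\lambda_N(A)\ge-\alpha$, there is such a projection with $\langle Ad,d\rangle\ge-\|A\|\,|\Pi d|^2-\alpha|d|^2$ for all $d$.*

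**Proof.** For (i), take the vertices of a regular simplex circumscribed about the unit ball of the range of $\Pi$, with repetitions if needed. If $\Pi=0$, take $v_i=0$. For (ii), project onto the span of the first $\min\{N-1,n\}$ eigenvectors. ■

### 2.2 Preliminary results for smooth vector objectives

Inequalities between vectors, strict or not, are componentwise. A point is a weak minimizer if no admissible point has a strictly smaller value. It is a Pareto minimizer if no admissible point has a different value that is less than or equal to its own. In $(P_\rho)$ only points with finite $\psi$ are admissible.

Thus $x$ is a local weak minimizer of $(P_\rho)$ exactly when it is a local minimizer of

$$y\mapsto\max_i\,[f_i(y)-f_i(x)]+\rho\psi(y).\tag{3}$$

For any $x$, every global minimizer of (3) is a weak minimizer of $(P_\rho)$.

The function $H$ is smooth of rank $1$ and satisfies

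$$H(d)\ge r|d|/2\qquad\text{if } 0<r\le1\text{ and }|d|\ge r.\tag{4}$$

**Lemma 2.3** *Let $\phi:R^n\to R$ be Lipschitz of rank $1$. Suppose that $|v|\le1$ and $\phi(y)\le\phi(x)+\langle v,y-x\rangle+|y-x|^2/2$ for all $y$. Then, with $z=x-v$,*

$$\phi(y)-\phi(x)\le H(y-z)-H(x-z)\qquad\forall y.$$

**Proof.** For $y\in\bar B(z,1)$ this is the hypothesis. Otherwise let $y'$ be the projection of $y$ onto that ball. Then $\phi(y)-\phi(y')\le|y-y'|=H(y-z)-H(y'-z)$, and we add the inequality for $y'$. ■

## 3 Exact penalization for global minimizers

**Lemma 3.1** *If $f:R^n\to R^N$ is smooth of rank $L$, then for each $x$ there is $c\in C$ with*

$$f(c)\le f(x)+Lw_N(x)e.$$

*Moreover, $w_N$ is a merit function and*

$$\min_{c\in C}H(c-x)\le w_N(x)\le d_C(x).\tag{5}$$

**Proof.** Apply Lemma 2.3 to each $f_i/L$, with $z_i=x-\nabla f_i(x)/L$, and let $c$ attain the minimum in (1). The lower bound in (5) comes from $z_i=x$. The upper bound holds because $H$ is Lipschitz of rank $1$. Writing $z_i=x-v_i$ in (1) shows that $w_N$ is Lipschitz. By (5), its zero set is $C$. ■

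**Theorem 3.1 (Global exact penalization)** *For a merit function $\psi$ the following are equivalent.*

*(a) $\psi\ge w_N$.*

*(b) $\psi$ is globally $N$-exact.*

*(c) For every $f:R^n\to R^N$ smooth of rank $L$ and every $\rho>L$, all global weak minimizers of $(P_\rho)$ belong to $C$.*

**Proof.** Assume (a). By Lemma 3.1, for each admissible $x\notin C$ there is $c\in C$ with $f(c)<f(x)+\rho\psi(x)e$. Hence $x$ is not a weak minimizer of $(P_\rho)$. Also, any point dominated by $x$ in $(P_\rho)$ is strictly dominated by $c$. Since the two objectives agree on $C$, (b) follows. Clearly (b) implies (c).

Suppose that (a) fails at $x$. By (1) there are $z_1,\dots,z_N$ and $L\in(0,1)$ such that the functions $f_i=LH(\cdot-z_i)$ satisfy

$$\max_i\,[f_i(c)-f_i(x)]>\psi(x)\qquad\forall c\in C.$$

With $\rho=1$, the function (3) is lower semicontinuous and coercive, and its value at $x$ is $\psi(x)$. It therefore has a minimizer outside $C$. So (c) fails. ■

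The same inequality preserves the local minimizers of $(P)$.

**Theorem 3.2 (Preservation of local minimizers)** *Let $\psi\ge w_N$, let $f:R^n\to R^N$ be smooth of rank $L$, and let $0<r\le1$. If $\bar x$ is a Pareto (weak) minimizer of $f$ on $C\cap B(\bar x,r)$, then it is a local Pareto (weak) minimizer of $(P_\rho)$ for every $\rho>L':=(1+4/r)L$.*

**Proof.** Lemma 3.1, applied to $f+(4L/r)H(\cdot-x)e$, gives $c\in C$ with

$$f(c)+(4L/r)H(c-x)e\le f(x)+L'w_N(x)e.$$

Hence $(4L/r)H(c-x)-L|c-x|\le L'|x-\bar x|$. By (4), the left side is at least $3Lr/8$ if $|c-x|\ge3r/4$. So $c\in B(\bar x,r)$ when $x$ is close to $\bar x$. Every nearby infeasible point is thus strictly dominated in $(P_\rho)$ by a point of $C\cap B(\bar x,r)$, and the conclusion follows. ■

## 4 Exact penalization for local minimizers

**Theorem 4.1 (Characterization of the reverse property)** *A merit function $\psi$ is completely $N$-exact on an open set $U$ if and only if it is a supersolution of (2) in $U\setminus C$.*

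**Proof.** Let $\psi$ be a supersolution. Suppose that $x\in U\setminus C$ is a local weak minimizer of $(P_\rho)$, where $f$ is smooth of rank $L<\rho$. Fix $L'\in(L,\rho)$ and put $v_i=\nabla f_i(x)$. By (3), $x$ is a strict local minimizer of

$$\max_i\langle v_i,y-x\rangle+\tfrac{L'}2|y-x|^2+\rho\psi(y).$$

Replace the first term by

$$\sigma_\nu(y)=\nu\log\sum_i\exp(\langle v_i,y-x\rangle/\nu),$$

which converges to it uniformly as $\nu\downarrow0$. The resulting functions have local minimizers $y_\nu\to x$. So $\varphi_\nu=-(\sigma_\nu+L'|\cdot-x|^2/2)/\rho$ touches $\psi$ from below at $y_\nu$.

We have $|\nabla\sigma_\nu|\le L$. Also, $\sigma_\nu$ is affine along the subspace $\{d:\langle v_1,d\rangle=\dots=\langle v_N,d\rangle\}$, whose codimension is at most $N-1$. Therefore $\Gamma_N[\varphi_\nu](y_\nu)\le L'/\rho<1$ for small $\nu$. This is a contradiction, since then $y_\nu\in U\setminus C$.

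Conversely, suppose that $\varphi$ touches $\psi$ from below at $x\in U\setminus C$ and that $\alpha_0:=\Gamma_N[\varphi](x)<1$. Put $p=\nabla\varphi(x)$ and $A=\nabla^2\varphi(x)$, and fix $\alpha\in(\alpha_0,1)$. Take $\Pi$ and $v_1,\dots,v_N$ from Lemma 2.2 for $A$ and $\alpha_0$. Define

$$f_i(y)=\langle\delta v_i-p,y-x\rangle+\alpha\delta^2H((y-x)/\delta).$$

For small $\delta>0$, $f$ is smooth of some rank less than $1$. For all small $d\ne0$,

$$\max_if_i(x+d)+\psi(x+d)-\psi(x)\ge\delta|\Pi d|-\tfrac12\|A\|\,|\Pi d|^2+\tfrac12(\alpha-\alpha_0)|d|^2-o(|d|^2)>0.$$

As $f(x)=0$, the infeasible point $x$ is a local Pareto minimizer of $(P_\rho)$ with $\rho=1$. ■

**Example 4.1** Let $C=\{(\xi,y)\in R^k\times R^l:|\xi|=|y|\}$ and $\psi=\frac12\big||\xi|^2-|y|^2\big|$. Outside $C$ the Hessian of $\psi$ has at least $\min\{k,l\}$ eigenvalues equal to $-1$. Hence $\psi$ is completely $N$-exact for $N\le\min\{k,l\}$. It has no error bound at the origin, because $\psi$ is homogeneous of degree two and $d_C$ of degree one.

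For $k=l=1$ a rotation gives $\psi=|x_1x_2|$. The local minimizer $(r,0)$ of $f=-x_2$ on $C$ then requires $\rho\ge1/r$. So the dependence on $r$ in Theorem 3.2 is unavoidable.

**Theorem 4.2 (The least completely exact penalty)** *There is a least completely $N$-exact merit function $u_N$, and it has the properties stated in Theorem 1.1(iii).*

**Proof.** Let $\mathcal M$ be the set of merit functions that are supersolutions outside $C$. It contains $d_C$. By Theorems 4.1 and 3.1, each of its members majorizes $w_N$. Let $u$ be the lower semicontinuous envelope of $\inf\mathcal M$. Then $w_N\le u\le d_C$, so $u$ is a merit function.

*Step 1: $u\in\mathcal M$.* Let $\varphi$ touch $u$ strictly from below at $x\notin C$. Choose $x_j\to x$ and $\psi_j\in\mathcal M$ with $\psi_j(x_j)\to u(x)$. Let $y_j$ minimize $\psi_j-\varphi$ on a small closed ball about $x$. Then

$$(u-\varphi)(y_j)\le(\psi_j-\varphi)(y_j)\le(\psi_j-\varphi)(x_j)\to(u-\varphi)(x).$$

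Hence $y_j\to x$, and $\Gamma_N[\varphi](x)=\lim\Gamma_N[\varphi](y_j)\ge1$. Thus $u$ is the least member of $\mathcal M$, and we put $u_N=u$.

*Step 2: $u$ is Lipschitz.* The function $\tilde u(x)=\min_z\{u(z)+|x-z|\}$ is a merit function, Lipschitz of rank $1$, and $\tilde u\le u$. Let $\varphi$ touch $\tilde u$ from below at $x\notin C$, and let $z$ attain the minimum. If $z=x$, then $\varphi$ also touches $u$ from below at $x$. If $z\ne x$, then $\varphi$ touches $|\cdot-z|$ from below at $x$, so $|\nabla\varphi(x)|=1$. Hence $\tilde u\in\mathcal M$, and $\tilde u=u$.

*Step 3: $u$ is a subsolution.* Suppose that $\varphi$ touches $u$ strictly from above at $x\notin C$, with $\varphi(x)=u(x)$ and $\Gamma_N[\varphi](x)>1$. Choose a closed ball $D$ about $x$, disjoint from $C$, and $\varepsilon>0$ such that $\Gamma_N[\varphi]>1$ and $\varphi>\varepsilon$ on $D$, and $\varphi-\varepsilon>u$ on $\partial D$. Replacing $u$ by $\min\{u,\varphi-\varepsilon\}$ on $D$ gives a smaller member of $\mathcal M$, a contradiction.

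*Step 4: uniqueness.* Let $v$ be a finite continuous merit function solving (2) outside $C$. Then $v\ge u$ by minimality. The proximal subgradients of $-v$ outside $C$ have norm at most $1$. So $v$ is locally Lipschitz of rank $1$ there [7, Theorem 1.7.3], and $v\le d_C$.

For $0<\delta<1$, the function $v_\delta(y)=(1-\delta)v(y)-\delta\sqrt{1+|y|^2}$ is a subsolution outside $C$. It is negative on $C$, and by (5) we have $v_\delta\le d_C-1/2\le u$ for large $|y|$. Lemma 2.1 on $B(0,R)\setminus C$, for large $R$, gives $v_\delta\le u$. Letting $\delta\downarrow0$ yields $v=u$. ■

Theorems 3.1, 4.1 and 4.2 together prove Theorem 1.1.

## 5 Comparison of the two least penalty functions

**Proof of Theorem 1.2(i).** Let $\varphi$ touch $u_1$ from above at $x$. If $x\notin C$, then $\nabla^2\varphi(x)\ge-I$ because $u_1$ is a subsolution. If $x\in C$, then $\varphi$ has a local minimum at $x$, so $\nabla^2\varphi(x)\ge0$.

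A continuous function is convex if every function touching it from above has a positive semidefinite Hessian at the point of contact [18]. Therefore $u_1+|\cdot|^2/2$ is convex. As $u_1$ is Lipschitz of rank $1$, Lemma 2.3 applies to $-u_1$ at every $x$. It gives $z\in\bar B(x,1)$ with $u_1(x)\le H(c-z)-H(x-z)$ for all $c\in C$. Hence $u_1\le w_1$, and equality follows.

If $N>n$, then $\Gamma_N(p,A)=|p|$. So $d_C$ solves (2) outside $C$, and $u_N=d_C$ by uniqueness. Take the vectors of Lemma 2.2(i) for $\Pi=I$. Lemma 3.1 with $f_i=\langle v_i,\cdot\rangle$ gives $d_C\le nw_N$. ■

For part (ii) we construct barriers in a cusp. Fix $a>1$. For $k>a$, $s>0$ and $\tau\ge0$, put

$$P(\tau;s,t)=t-k\tau^{a-1}s+(k-1)\tau^a.$$

As a function of $\tau$, this decreases up to $\tau=\theta s$ and increases afterwards, where

$$\theta=\frac{k(a-1)}{a(k-1)}<1.$$

Its minimum is $t-Q(k)s^a$, where

$$Q(k)=\frac ka\,\theta^{a-1}=\max_{\tau\ge0}\,[\tau^a+k\tau^{a-1}(1-\tau)].$$

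The last expression shows that $Q(k)>1$ and that $Q$ is strictly increasing.

For $s^a\le t\le Q(k)s^a$, let $T=T(s,t)$ be the largest zero of $P(\cdot;s,t)$. It is continuous, lies in $[\theta s,s]$, and equals $s$ when $t=s^a$. Where $t<Q(k)s^a$, it is smooth and $P_\tau(T;s,t)>0$. For $\beta>a$ define

$$B(s,t)=\int_0^TP(\tau;s,t)\,\tau^{\beta-a-1}d\tau=\frac{tT^{\beta-a}}{\beta-a}-\frac{ksT^{\beta-1}}{\beta-1}+\frac{(k-1)T^\beta}{\beta}.$$

Finally put $k_\beta=a(\beta-1)/(\beta-a)$. This number exceeds $a$ and is strictly decreasing in $\beta$.

**Lemma 5.1** *(a) $B(rs,r^at)=r^\beta B(s,t)$ for $r>0$, and $B(1,1)=\dfrac{k_\beta-k}{\beta(\beta-1)}$.*

*(b) Where $t<Q(k)s^a$, we have $B_t>0$, and $\nabla^2B$ is negative semidefinite and singular. The gradient of $B$ is bounded for $s\le1$.*

*(c) Along $\zeta(s)=(s,Q(k)s^a)$ we have $(B\circ\zeta)''=B_t\,\zeta_2''$, where $B_t$ denotes the left derivative in $t$.*

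**Proof.** Part (a) follows from $T(rs,r^at)=rT(s,t)$ and $T(1,1)=1$. Since $P(T;s,t)=0$,

$$\nabla B=\Big(-\frac{kT^{\beta-1}}{\beta-1},\ \frac{T^{\beta-a}}{\beta-a}\Big).\tag{6}$$

Put $\omega=(-kT^{a-1},1)$. The derivative of (6) with respect to $T$ is $T^{\beta-a-1}\omega$, and $\nabla T=-\omega/P_\tau$. Hence $\nabla^2B=-T^{\beta-a-1}\omega\omega^{\top}/P_\tau$, which proves (b).

On $\zeta$ we have $T=\theta s$ and still $P=0$. So $(B\circ\zeta)'$ is the inner product of (6) with $\zeta'$. Differentiate again and use

$$\langle\omega,\zeta'\rangle=(aQ(k)-k\theta^{a-1})s^{a-1}=0.$$

This gives (c), since by continuity of $T$ the second component of (6) is the left derivative in $t$. ■

**Proof of Theorem 1.2(ii).** Write points of $R^n$ as $(s,t,\xi,\eta)\in R\times R\times R^{N-2}\times R^{n-N}$. Put $Q=Q(k_\gamma)$ and $q=(1+Q)/2$, and define

$$\Omega=\{0<s<1,\ \ s^a<t<Qs^a,\ \ |\xi|<s^a,\ \ |\eta|<1\},$$

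$$C=\partial\Omega,\qquad x_s=(s,qs^a,0,0).$$

The set $C$ is compact and semialgebraic, and $d_C(x_s)\asymp s^a$.

*Step 1: the bound for $w_N$.* Let $f$ be smooth of rank $1$. The subspace $\{\eta=0\}$ has dimension $N$. So it contains a unit vector $d$ with

$$\langle\nabla f_1(x_s),d\rangle=\dots=\langle\nabla f_N(x_s),d\rangle\le0.$$

Let $c$ be the first point of $C$ on the ray from $x_s$ in the direction $d$, and let $s'$ be its first coordinate. If $s'>2s$, the point of the segment $[x_s,c]$ with first coordinate $2s$ lies in $\Omega$. Its second coordinate is at least $s(s')^{a-1}$. Hence $s(s')^{a-1}\le Q(2s)^a$.

In all cases $s'=O(s)$, uniformly in $f$, and so $|c-x_s|=O(s)$. Since $f_i(c)-f_i(x_s)\le|c-x_s|^2/2$ for each $i$, formula (1) gives $w_N(x_s)=O(s^2)$.

*Step 2: the upper bound for $u_N$.* Take $k=k_\gamma$ and $a<\beta<\gamma$. By Lemma 5.1, $B(1,1)>0$ and $B\ge B(1,1)s^2$ on $\Omega$. For a large constant $A$, the smooth function

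$$W=A\,B(s,t)-\tfrac12(s^2+t^2+|\xi|^2)$$

is therefore positive on $\Omega$. Its Hessian is at most $-I$ on the subspace $\{\eta=0\}$, so $\lambda_N(\nabla^2W)\le-1$.

The function equal to $\min\{W,d_C\}$ on $\Omega$ and to $d_C$ elsewhere is a merit function and a supersolution outside $C$. Hence $u_N(x_s)\le A\,B(1,q)s^\beta$.

*Step 3: a planar lower barrier.* Take $\gamma'>\gamma$ close to $\gamma$, and now let $k=k_{\gamma'}$. Then $Q':=Q(k)\in(q,Q)$. For $\beta=\gamma'$ we have $B(1,1)=0<B(1,q)$. So for $\beta$ slightly larger than $\gamma'$,

$$B(1,1)<0<B(1,q)<B(1,Q').$$

Fix such a $\beta$. It can be taken arbitrarily close to $\gamma$. Choose $Q''\in(Q',Q)$ with

$$(Q''-Q')(\beta-a)(\beta-a+1)\le Q''a(a-1),\tag{7}$$

and put $b=B(1,Q')/(Q''-Q')$. Define

$$V(s,t)=\begin{cases}B(s,t),& s^a\le t\le Q's^a,\\ b\,(Q''s^a-t)\,s^{\beta-a},& Q's^a\le t\le Qs^a,\end{cases}$$

with $V(0,0)=0$. This function is continuous. For $s>0$ it is negative on the curves $t=s^a$ and $t=Qs^a$. There is a constant $A$ such that, for $s\le1$, we have $|V|\le As^\beta$ and the gradients of both pieces are bounded by $A$.

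We claim that through each point with $s^a<t<Qs^a$ there is a regular smooth curve $\zeta$ such that $V\circ\zeta$ is smooth and, at that point,

$$(V\circ\zeta)''\ge\langle\pi,\zeta''\rangle\tag{8}$$

whenever $\pi$ is the gradient of a function touching $V$ from above there. There are three cases.

If $t<Q's^a$, take the straight line in the null direction of $\nabla^2B$. Both sides of (8) vanish.

If $t=Q's^a$, take $\zeta(s)=(s,Q's^a)$. Contact from above forces $\pi_2\le B_t$, where $B_t$ is the left derivative. Since $\zeta_2''>0$, Lemma 5.1(c) gives (8).

If $t>Q's^a$, take the level curve $\zeta(s)=(s,Q''s^a-cs^{a-\beta})$ of $V$. At the given point $cs^{-\beta}\le Q''-Q'$. So (7) yields

$$\zeta_2''=s^{a-2}\big[Q''a(a-1)-cs^{-\beta}(\beta-a)(\beta-a+1)\big]\ge0.$$

As $\pi_2=V_t<0$, (8) holds again.

*Step 4: the lower bound for $u_N$.* On $G=\Omega\cap\{s<1/2\}$ put

$$v=\delta\,\big(V(s,t)-A|\xi|-A|\eta|^2\big),\qquad0<\delta\le\frac1{4A}.$$

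Let $\varphi$ touch $v$ from above at a point of $G$. Then $|\nabla\varphi|\le4\delta A\le1$ there. Freeze $\xi$, and compare the Hessians of $\varphi$ and $v$ on the surface $(\sigma,\eta)\mapsto(\zeta(\sigma),\xi,\eta)$. By (8), $\nabla^2\varphi\ge-2\delta A\,I$ on the tangent space of this surface. That space has dimension $n-N+1$, so $\lambda_N(\nabla^2\varphi)\ge-1$. Thus $v$ is a subsolution in $G$.

The bounds on $V$ show that $v\le0$ on $\partial G\cap C$, with strict inequality for $s>0$. The rest of $\partial G$ lies in $\{s=1/2\}$. The part of this face on which $v\ge0$ is compact, independent of $\delta$, and disjoint from $C$. So $v\le u_N$ on all of $\partial G$ when $\delta$ is small. Lemma 2.1 gives

$$u_N(x_s)\ge\delta B(1,q)s^\beta\qquad(0<s<1/2).$$

Letting $\beta\to\gamma$ in Steps 2 and 4 proves $u_N(x_s)=s^{\gamma+o(1)}$. ■

**Remark 5.1** Substitution gives

$$Q=\frac{\gamma}{\gamma-a}\Big(\frac{\gamma-1}\gamma\Big)^a .$$

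For example, take $n=N=2$, $a=3/2$ and $Q=2$. Then $C$ consists of arcs of $t^2=s^3$ and $t^2=4s^3$ joined by a segment. The order $\gamma\approx1.742$ is an irrational root of $3\gamma^3-9\gamma^2+6\gamma+1=0$.

## 6 Exact penalty principle for nonlinear programs

In this section $C=\{g\le0,\ h=0\}$ with $C^2$ data, $\psi=\|g_+\|_1+\|h\|_1$, and $\bar x\in C$. The next lemma converts second order information on a combination of the constraints into a lower bound for $w_M$.

**Lemma 6.1** *Let $F$ be a vector-valued $C^2$ mapping with $F(\bar x)=0$. Let $\Lambda$ be a bounded set such that $\Phi_\mu:=\langle\mu,F\rangle\le0$ on $C$ for all $\mu\in\Lambda$. For each $\alpha>0$ there is $\varepsilon\in(0,\alpha/2)$ such that the conditions*

$$\mu\in\Lambda,\qquad|x-\bar x|<\varepsilon,\qquad|\nabla\Phi_\mu(x)|\le\varepsilon,\qquad\lambda_M(\nabla^2\Phi_\mu(x))\ge-\alpha/2$$

*imply $\Phi_\mu(x)\le3\alpha\,w_M(x)$.*

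**Proof.** The following choices can be made uniformly in $\mu\in\Lambda$. Let $b$ bound $\|\nabla^2\Phi_\mu\|$ on $B(\bar x,2)$. Choose $r\in(0,1]$ such that $nbr\le2\alpha$ and $\nabla^2\Phi_\mu$ varies by at most $\alpha/2$ on $B(\bar x,2r)$. Choose $\varepsilon\le\min\{r,\alpha r/4\}$ such that $\Phi_\mu\le\alpha r^2/4$ on $B(\bar x,\varepsilon)$.

Given $x$ and $\mu$, put $p=\nabla\Phi_\mu(x)$. Take $\Pi$ and $v_1,\dots,v_M$ from Lemma 2.2 for $\nabla^2\Phi_\mu(x)$. The functions

$$f_i(y)=\langle\tfrac{br}2v_i-p,\ y-x\rangle+\alpha H(y-x)$$

are smooth of rank $3\alpha$ and vanish at $x$. By Lemma 3.1 it suffices to show that $\max_if_i(c)\ge\Phi_\mu(x)$ for every $c\in C$.

Put $d=c-x$. If $|d|\le r$, Taylor's formula gives

$$0\ge\Phi_\mu(c)\ge\Phi_\mu(x)+\langle p,d\rangle-\tfrac b2|\Pi d|^2-\tfrac\alpha2|d|^2\ge\Phi_\mu(x)-\max_if_i(c).$$

If $|d|\ge r$, then (4) gives

$$\max_if_i(c)\ge(\alpha r/2-\varepsilon)|d|\ge\alpha r^2/4\ge\Phi_\mu(x).\qquad\blacksquare$$

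**Proof of Theorem 1.3(i).** Put $M=N+m-1$ and assume $(G_M)$ with constant $\kappa$. Let $F=(F_1,\dots,F_m)$ list the active constraints. Let $\Lambda$ be the product of the intervals $[0,1]$ for inequalities and $[-1,1]$ for equations. Take $\alpha<1/(3\kappa)$ and the corresponding $\varepsilon$ from Lemma 6.1. Decrease $\varepsilon$ so that, on $U=B(\bar x,\varepsilon)$, the other constraints are inactive and $w_M\le\kappa\psi$.

We show that $\psi/\varepsilon$ is a supersolution in $U\setminus C$. By Theorem 4.1 this gives $(R_N)$. Suppose instead that $\varphi$ touches $\psi$ strictly from below at $x\in U\setminus C$ and that $\Gamma_N[\varphi](x)<\varepsilon$.

Some constraint, say $F_1$, is violated at $x$. Its term in $\psi$ equals $\pm F_1$ near $x$, and we leave that term unchanged. In the other terms, replace $|t|$ by $\sqrt{t^2+\nu^2}$ and $t_+$ by $(t+\sqrt{t^2+\nu^2})/2$. This gives $C^2$ functions $\psi_\nu=\sum_j\chi_{j\nu}(F_j)$ converging uniformly to $\psi$ near $x$. Hence $\psi_\nu-\varphi$ has local minimizers $y_\nu\to x$.

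Put $\mu^\nu_j=\chi_{j\nu}'(F_j(y_\nu))$. Along a subsequence, $\mu^\nu\to\mu\in\Lambda$, and $\Phi_\mu(x)=\psi(x)$. At $y_\nu$ we have

$$\nabla\Phi_{\mu^\nu}=\nabla\varphi,\qquad\nabla^2\Phi_{\mu^\nu}+\sum_{j=2}^m\chi_{j\nu}''(F_j)\,\nabla F_j\nabla F_j^{\top}\ge\nabla^2\varphi.$$

The sum vanishes on a subspace of codimension at most $m-1$. Therefore

$$\lambda_M(\nabla^2\Phi_{\mu^\nu}(y_\nu))\ge\lambda_N(\nabla^2\varphi(y_\nu)).$$

In the limit, $|\nabla\Phi_\mu(x)|\le\varepsilon$ and $\lambda_M(\nabla^2\Phi_\mu(x))\ge-\varepsilon$. Lemma 6.1 now gives

$$\psi(x)=\Phi_\mu(x)\le3\alpha w_M(x)\le3\alpha\kappa\psi(x)<\psi(x),$$

a contradiction.

Next assume $(R_N)$ with constant $\kappa$ on $B(\bar x,2r)$, where $r\le1$. Put $\rho=2\kappa(1+4/r)$. Let $x\in B(\bar x,r)$ be so close to $\bar x$ that $\rho\psi(x)<r$, and let $f$ be smooth of rank $1$. By (4), the function

$$\max_i\,[f_i(y)-f_i(x)]+(4/r)H(y-x)+\rho\psi(y)$$

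is at least $|y-x|$ when $|y-x|\ge r$. It therefore has a global minimizer $c\in B(x,r)$. This point is a weak minimizer of the penalized problem with objective $f+(4/r)H(\cdot-x)e$, so $c\in C$ by $(R_N)$. Thus $\max_i[f_i(c)-f_i(x)]\le\rho\psi(x)$. By (1), $w_N(x)\le\rho\psi(x)$, which is $(G_N)$. ■

**Proof of Theorem 1.3(ii).** Put $M=N+m-2\ge1$. For $(\xi,y)\in R^M\times R^M$ take

$$h_1=|\xi|^2-|y|^2,\qquad h_{j+1}=y_jh_1\quad(1\le j\le m-1),$$

and $\bar x=0$. The last $m-1$ equations do not change the feasible set. By Example 4.1 and Theorem 1.1, $\psi\ge|h_1|\ge2w_M$. So $(G_M)$ holds.

Let $\Pi$ project $R^M$ onto its last $N-1$ coordinates, and take $v_1,\dots,v_N$ from Lemma 2.2(i). Put $f_i=-2\xi_1+\langle v_i,y\rangle$. For $\rho>0$ let $\xi_\rho=(1/\rho,0,\dots,0)$ and $x_\rho=(\xi_\rho,0)$. For $x=(\xi,y)$ near $x_\rho$,

$$\max_i\,[f_i(x)-f_i(x_\rho)]+\rho\psi(x)-\rho\psi(x_\rho)\ge\rho|\xi-\xi_\rho|^2+|\Pi y|+\rho h_1(x)\sum_{j<m}|y_j|-\rho|y|^2\ge0,$$

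because $h_1(x_\rho)>0$. Thus $x_\rho$ is an infeasible local weak minimizer of $(P_\rho)$, and $x_\rho\to0$ as $\rho\to\infty$. So $(R_N)$ fails. ■

**Proof of Theorem 1.3(iii).** By (5), an error bound implies $(G_M)$ for every $M$. By part (i), it therefore implies $(R_N)$, which implies $(G_N)$. It remains to derive an error bound from $(G_N)$ when $N>n/2$.

An invertible linear change of the equations preserves both $(G_N)$ and the error bound. We may therefore write $h=(h^1,h^2)$, where $\nabla h^1(\bar x)$ is surjective and $\nabla h^2(\bar x)=0$. Either block may be empty. Near $\bar x$, the set $Z=\{h^1=0\}$ is a manifold. Let $E$ be its tangent space at $\bar x$, and let $\kappa$ be the constant in $(G_N)$.

Let $b$ be a component of $h^2$ or its negative, and let $Q_b$ be the restriction of $\nabla^2b(\bar x)$ to $E$. We claim that, if $Q_b$ has at most $N-1$ negative eigenvalues, then for each $\alpha>0$

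$$b(x)\le3\alpha\kappa\|h^2(x)\|_1\qquad\text{for all }x\in Z\text{ near }\bar x.\tag{9}$$

To see this, let $E_+\subset E$ be spanned by the eigenvectors of $Q_b$ with nonnegative eigenvalues. The function $\Phi=b+A|h^1|^2$ vanishes on $C$, and $\nabla\Phi(\bar x)=0$. For large $A$, its Hessian at $\bar x$ is at least $-(\alpha/4)I$ on $E_+\oplus E^\perp$. This follows from compactness of the unit sphere of that subspace, on which $\nabla h^1(\bar x)$ vanishes only in $E_+$. The subspace has codimension at most $N-1$. Lemma 6.1, applied to the single function $\Phi$, gives $\Phi\le3\alpha w_N\le3\alpha\kappa\psi$ near $\bar x$. This proves (9).

Suppose that some $Q_b\ne0$. Choose the sign of $b$ so that $Q_b$ has at least as many positive as negative eigenvalues. It then has a positive eigenvalue and at most $n/2<N$ negative ones. Along a smooth curve $x(t)$ in $Z$ through $\bar x$, tangent to a positive direction, we have $b(x(t))\asymp t^2$ and $h^2(x(t))=O(t^2)$. This contradicts (9) for small $\alpha$.

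Hence every $Q_b$ vanishes, and (9) holds for both signs of every component. Summing, with $3\alpha\kappa m<1$, gives $h^2=0$ on $Z$ near $\bar x$. So $C$ and $Z$ coincide near $\bar x$. The error bound now follows from the surjectivity of $\nabla h^1(\bar x)$.

Finally, for $N\le n/2$, Example 4.1 with $k=\lceil n/2\rceil$ and $l=\lfloor n/2\rfloor$ satisfies $(R_N)$ and $(G_N)$ at the origin and has no error bound there. ■
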